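# Error Exponents of Optimal Order for the Shadow Function Stopping Rule

Claude

*Autonomous unpublished manuscript*

*Abstract*— The shadow function criterion of Kontoyiannis, Lastras-Montaño and Meyn accepts an MCMC average only when the sample average of $V-PV$ is below a threshold $u$, where $V$ is a Lyapunov function. For geometrically ergodic chains and functions whose square is dominated by $V$, they bound the probability of an error of size $\epsilon$ with an exponent of order $\epsilon^4$. Under the same assumptions we give an explicit exponent of order $\epsilon^2$, inversely proportional to the norm of the fundamental kernel. It is optimal over this class up to a universal factor, for small $\epsilon$ and $u$ at most the drift constant $b$. The bound holds at all later sampling times at once, so it applies at the random stopping time. It extends to polynomial drift and to functions of infinite variance, provided they are dominated by a smaller power of $V$ than the drift. When $V$ is integrable we also find the best leading constant over each of these classes as $\epsilon\to0$. In the original setting the exponent is at least $(1-o(1))\epsilon^2/(2\sigma^2+\kappa u)$, where $\sigma^2$ is the asymptotic variance and $\kappa$ is an explicit tail constant, and there are chains that attain it.

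## I. INTRODUCTION

Markov chain Monte Carlo estimates a mean $\pi(F)$ by the averages

$$\Gamma_n(F):=\frac1n\sum_{i=0}^{n-1}F(\Phi_i)$$

along a chain $\Phi$ with kernel $P$ and invariant distribution $\pi$. For unbounded $F$ the probability of a given error need not decay exponentially, even if $\Phi$ is geometrically ergodic.

Kontoyiannis, Lastras-Montaño and Meyn [6] recover exponential decay by screening the estimates. Suppose the *shadow function* $\mathcal D:=V-PV$ of some $V\ge1$ satisfies $\mathcal D\ge\delta V-b\mathbb I_S$, with $S$ a small set. Write $\tilde F:=F-\pi(F)$, and scale $F$ so that $\tilde F^2\le V$. Their Theorem 3.1 concerns the event

$$\mathcal E_n:=\{\Gamma_n(\tilde F)\ge\epsilon,\ |\Gamma_n(\mathcal D)|\le u,\ \Phi_{n-1}\in B\},\tag{1}$$

where $F$ is bounded on $B$. Up to finite-$n$ corrections that weaken it, their bound is

$$\mathsf P_x(\mathcal E_n)\le e^{-nL^2/128},\qquad L:=\frac{\delta\epsilon^2}{\xi(u+b)}.\tag{2}$$

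Here $\xi$ is the norm of the centered fundamental kernel $G\mapsto\sum_{k\ge0}(P^kG-\pi(G))$ on functions dominated by $\sqrt V$.

Under the same assumptions we show that, for every $x$ and $N\ge1$,

$$\mathsf P_x\{\Gamma_n(\tilde F)\ge\epsilon\text{ and }\Gamma_n(\mathcal D)\le u\text{ for some }n\ge N\}\le3e^{-NL/40}.\tag{3}$$

We also show that, for small $\epsilon$, the exponent can be taken to be $(1-o(1))\epsilon^2/(2\sigma^2+\kappa u)$, with a prefactor independent of $\epsilon$, $N$ and $x$. Here $\sigma^2$ is the variance in the central limit theorem (CLT). The term $\kappa u$ accounts for paths that spend the allowance $u$ by lingering where $F$ is large. Neither term can be reduced in general.

The closest earlier result is Wintenberger's self-normalized inequality [14], which covers more general path functionals. It assumes geometric drift and a one-step minorization on sublevel sets. In that setting it leads to a screened exponent of order $\epsilon^2$, but its normalizer is quadratic in a large coupling constant. Wintenberger asks whether the sharper variance bounds of [9] have a self-normalized counterpart. For additive functionals, our normalizer is linear in his constant.

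Kontoyiannis and Meyn [8] treat screening for independent samples. They point out that bounds for fixed $n$ cannot be invoked at the random times the screen selects. Meyn [10] obtains large deviations asymptotics for control variates built from a Lyapunov function. Banerjee and Alquier [1] give self-normalized bounds for bounded functions of processes with observed regenerations. In Hilbert space settings, linear dependence on a mixing constant is known from transport-information inequalities [4], [13] and resolvent estimates [15]. For independent variables, Gaussian exponents without exponential moments are known from Shao's work on self-normalized sums [12].

Our proofs use the martingale behind the Donsker–Varadhan rate function [2]. The test functions are variants of $1+\theta\hat F$, where $\hat F$ solves Poisson's equation. This is the usual first-order approximation to the principal eigenfunction; see [7]. It need not be positive when $F$ is unbounded, and we repair it in two ways. In Section II we flatten $F$ outside a sublevel set and use a maximum principle, which gives (3) and its extensions. In Section III, after describing the stopping rule, we add a multiple of $V$ to obtain the sharp constant, and then prove converses.

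## II. GENERAL BOUNDS AND CHAINS WITH DRIFT

The state space $\mathsf X$ is Polish and all functions are Borel. Let $T_C:=\min\{n\ge0:\Phi_n\in C\}$. A *Poisson solution* for $G$ is a function $\hat G$ with $\hat G-P\hat G=G-\pi(G)$ everywhere.

### A. A Self-Normalized Bound

We begin with a bound that assumes no rate of convergence.

**Theorem 2.1:** Let $\Phi$ be positive Harris recurrent. Let $U,H:\mathsf X\to[0,\infty)$ satisfy $\pi(U)<\infty$ and the following conditions.

- (a) If $H(x)<H(y)$, then $U(x)\le U(y)$.
- (b) Every $G$ with $|G|\le U$ has a Poisson solution with $|\hat G|\le H$.
- (c) If $\pi(C)>0$, the sequence $\{H(\Phi_{n\wedge T_C})\}$ is uniformly integrable under every $\mathsf P_x$.

Suppose $|\tilde F|\le U$. Fix $\theta,t>0$ and put $R:=U\min\{1,2\theta H\}$. Then for every $x$,

$$\mathsf P_x\Big\{\Gamma_n(\tilde F)\ge\Gamma_n(R)+4\pi(R)+\frac t{n\theta}\text{ for some }n\ge1\Big\}\le3e^{-t}.$$

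**Remark.** In [14] the Lyapunov function $U$ satisfies $\sum_k|P^kG(x)-P^kG(y)|\le K_0(U(x)+U(y))$ for $|G|\le U$, and the normalizer is of order $K_0^2$. Suppose $U^2$ also has geometric drift. Then Theorem 2.1 applies with $H=K_0(U+\pi(U))$, condition (c) being checked as in the proof of Theorem 2.3. This gives

$$\Gamma_n(R)+4\pi(R)\le\theta K_0\big[3\Gamma_n(U^2)+17\pi(U^2)\big].$$

The proof rests on a standard observation.

**Lemma 2.2:** Suppose $0<h_-\le h\le h_+<\infty$ for constants $h_\pm$, and $w\le\log(h/Ph)$. Then

$$\mathsf P_x\{n\Gamma_n(w)\ge t\text{ for some }n\ge1\}\le(h_+/h_-)e^{-t}.$$

PROOF. The process $M_n:=h(\Phi_n)\prod_{i<n}(h/Ph)(\Phi_i)$ is a nonnegative martingale with $M_0\le h_+$ and $M_n\ge h_-e^{n\Gamma_n(w)}$. Apply Ville's maximal inequality. $\square$

PROOF OF THEOREM 2.1. Let $C:=\{2\theta H\le1\}$. Then $R=2\theta UH$ on $C$ and $R=U$ off $C$. By (a), no value of $U$ on $C$ exceeds any value of $U$ off $C$.

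If $\pi(C)=0$, then $\tilde F\le U\le\pi(U)=\pi(R)$ on $C$, and $\tilde F\le R$ off $C$. The event is therefore empty.

Assume $\pi(C)>0$, and define

$$m:=\frac{\pi(\tilde F\mathbb I_C)}{\pi(C)},\qquad G:=\tilde F\mathbb I_C+m\mathbb I_{C^c}.$$

Since $|m|\le\sup_CU$, we have $|G|\le U$. Also $\pi(G)=m$, so

$$|m|=|\pi(G-\tilde F)|\le2\pi(U\mathbb I_{C^c})\le2\pi(R).\tag{4}$$

The Poisson solution given by (b) satisfies $\hat G-P\hat G=(\tilde F-m)\mathbb I_C$. Hence $\hat G(\Phi_{n\wedge T_C})$ is a martingale, and it is uniformly integrable by (c). Harris recurrence gives $T_C<\infty$ a.s., so $\hat G(x)=\mathsf E_x\hat G(\Phi_{T_C})$. It follows that $|\theta\hat G|\le1/2$ on all of $\mathsf X$.

Thus $h:=1+\theta\hat G$ takes values in $[1/2,3/2]$, and

$$\log\frac h{Ph}\ge\frac{h-Ph}h=\theta\,\frac{\tilde F-m}h\,\mathbb I_C.$$

On $C$ we have $\tilde F/h=\tilde F-\theta\tilde F\hat G/h\ge\tilde F-R$, and $m/h\le4\pi(R)$ by (4). Off $C$ we have $0\ge\tilde F-R$. So Lemma 2.2 applies with $w=\theta(\tilde F-R-4\pi(R))$. $\square$

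### B. Geometric and Polynomial Drift

The following assumptions are in force for the rest of the paper.

**Assumption (A).** The chain is $\psi$-irreducible and aperiodic. There are a function $V:\mathsf X\to[1,\infty)$, a small set $S$, and constants $\delta,b>0$ and $\beta\in(0,1]$ with

$$\mathcal D:=V-PV\ge\delta V^\beta-b\mathbb I_S.\tag{5}$$

The exponents $1<p\le2\le q<\infty$ satisfy $1/p+1/q=1$ and $\alpha:=\beta-1/q\ge0$. Finally, $|\tilde F|\le V^\alpha$.

The setting of [6] is $\beta=1$, $q=2$. Taking $\beta<1$ allows polynomial ergodicity [5], and taking $q>2$ allows infinite variance. Any $F$ dominated by a power of $V$ smaller than $\beta$ satisfies (A) for some $q$, after rescaling.

We use these known consequences of (5).

- The chain is positive Harris, $\pi(V^\beta)\le b/\delta$, and $\mathsf E_xT_C<\infty$ whenever $\pi(C)>0$ [11, Chapter 11 and Theorem 14.3.7].
- From every $x$, the law of $\Phi_n$ tends to $\pi$ in total variation, and $\Gamma_n(G)\to\pi(G)$ a.s. for integrable $G$ [11, Theorems 13.3.3 and 17.1.7].
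- If a finite $W\ge0$ satisfies $PW\le W-f+b'\mathbb I_S$ with $f\ge1$, then all $G$ with $|G|\le f$ have Poisson solutions bounded by one fixed multiple of $W+1$ [3], [11, Theorem 17.4.2].

As in [5], concavity gives

$$P(V^{1/p})\le V^{1/p}-\tfrac1pV^{-1/q}\mathcal D\le V^{1/p}-\tfrac\delta pV^\alpha+\tfrac bp\mathbb I_S.$$

Hence there is a constant $\xi\in(0,\infty)$ such that

$$\text{every }G\text{ with }|G|\le V^\alpha\text{ has a Poisson solution with }|\hat G|\le\xi V^{1/p}.\tag{6}$$

Fix any such $\xi$. For $\beta=1$, $q=2$, the constant in (2) is a valid choice.

The probability we wish to bound is

$$e_N(\epsilon,u):=\sup_x\mathsf P_x\{\Gamma_n(\tilde F)\ge\epsilon\text{ and }\Gamma_n(\mathcal D)\le u\text{ for some }n\ge N\}.$$

**Theorem 2.3:** Under (A), for all $\epsilon,u>0$ and $N\ge1$,

$$e_N(\epsilon,u)\le3e^{-NJ},\qquad J:=\frac\epsilon{4\xi}\Big(\frac{\delta\epsilon}{10(u+b)}\Big)^{q-1}.\tag{7}$$

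**Remarks.**

1) For $\beta=1$, $q=2$ this is (3). The set $B$, the lower screen on $\mathcal D$, and the restriction $n\ge4b/\delta$ of [6] are not needed.

2) The exponent in (3) exceeds that in (2) whenever the event is nonempty. Indeed, in that case $\epsilon^2\le\Gamma_n(V)\le(u+b)/\delta$, so $L\le1/\xi$. On centered functions the fundamental kernel inverts $I-P$, whose spectral radius is at most 2, so $\xi\ge1/2$. Hence $L/40\ge L^2/80$.

PROOF OF THEOREM 2.3. Apply Theorem 2.1 with $U=V^\alpha$ and $H=\xi V^{1/p}$. Conditions (a) and (b) are immediate. Since $PV\le V+b$,

$$\mathsf E_xV(\Phi_{n\wedge T_C})\le V(x)+b\,\mathsf E_xT_C<\infty.$$

So $H(\Phi_{n\wedge T_C})$ is bounded in $L^p$, which gives (c).

From $\min\{1,s\}\le s^{p-1}$ and $\alpha+(p-1)/p=\beta$ we get $R\le(2\theta\xi)^{p-1}V^\beta$. Put $v:=(u+b)/\delta$. Then $\pi(V^\beta)\le v$, and $\Gamma_n(\mathcal D)\le u$ implies $\Gamma_n(V^\beta)\le v$. Choose

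$$\theta:=\frac1{2\xi}\Big(\frac\epsilon{10v}\Big)^{q-1},\qquad t:=\frac{N\theta\epsilon}2=NJ.$$

Since $(p-1)(q-1)=1$, for every $n\ge N$ with $\Gamma_n(\mathcal D)\le u$ we have

$$\Gamma_n(R)+4\pi(R)+\frac t{n\theta}\le5v(2\theta\xi)^{p-1}+\frac\epsilon2=\epsilon.$$

The claim now follows from Theorem 2.1. $\square$

## III. STOPPING RULES AND SHARP EXPONENTS

Section III-A turns Theorem 2.3 into a stopping rule. Section III-B sharpens the exponent for small $\epsilon$, and Section III-C shows that the result cannot be improved in general.

### A. The Stopping Rule

Because (7) covers all $n\ge N$ together, it may be applied at a time chosen from the data.

SHADOW FUNCTION STOPPING RULE

(I) ASSUMPTIONS. *Let (A) hold. Fix an accuracy $\epsilon>0$, an error level $\gamma\in(0,1)$ and a threshold $u>0$.*

(II) STOPPING. *Put $N:=\lceil J^{-1}\log(6/\gamma)\rceil$. Report $\Gamma_\tau(F)$, where $\tau:=\min\{n\ge N:\Gamma_n(\mathcal D)\le u\}$.*

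**Corollary 3.1:** Under (A), for every $x$,

$$\mathsf E_x\tau\le\Big(1+\frac bu\Big)N+\frac{V(x)}u,\qquad\mathsf P_x\{|\Gamma_\tau(F)-\pi(F)|\ge\epsilon\}\le\gamma.$$

PROOF. Let $T:=\tau\wedge n$ with $n\ge N$. The process $V(\Phi_k)+\sum_{i<k}\mathcal D(\Phi_i)$ is a martingale, so $\mathsf E_x\sum_{i<T}\mathcal D(\Phi_i)\le V(x)$. This sum is at least $-bN$ if $T=N$, and at least $u(T-1)-b$ if $T>N$. In both cases it is at least $uT-(u+b)N$. Letting $n\to\infty$ gives the first bound. The second follows from Theorem 2.3 applied to $F$ and $-F$. $\square$

With $\beta=1$, $q=2$ and $u=b$, we get $N=\lceil80\xi b\log(6/\gamma)/(\delta\epsilon^2)\rceil$ and a mean run length of at most $2N+V(x)/b$.

### B. Finite-n Performance for Small Errors

From now on assume also that $\pi(V)<\infty$, which is automatic when $\beta=1$. Then $\pi(\mathcal D)=0$. Let $\hat F$ be the Poisson solution for $\tilde F$ given by (6). For $q=2$ put

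$$\sigma^2:=\pi\big(\hat F^2-(P\hat F)^2\big)<\infty.$$

If $\sigma^2>0$, then $\sqrt n\,\Gamma_n(\tilde F)$ converges in law to $N(0,\sigma^2)$ from every initial state [11, Theorem 17.4.4].

Define $\ell:=\log(V/PV)$ and

$$\kappa:=\lim_{r\to\infty}\ \sup_{\{V>r\}}\frac{(\tilde F_+)^p}{\mathcal D\,\ell^{p-1}},\qquad K_*:=\begin{cases}2\sigma^2+\kappa u,&q=2,\\ \kappa u,&q>2,\end{cases}$$

with $\kappa:=0$ if $V$ is bounded. Since $\ell\ge\mathcal D/V$, we always have $\kappa\le\delta^{-p}$, and $\kappa=0$ if $\tilde F_+=o(V^\alpha)$ as $V\to\infty$. If $\beta=1$ and $\delta<1$, then (5) gives the better estimate

$$\kappa\le\frac1{\delta\lambda^{p-1}},\qquad\lambda:=\log\frac1{1-\delta}.\tag{8}$$

**Theorem 3.2:** Assume (A) and $\pi(V)<\infty$. For every $u>0$ and $K>K_*$ there are constants $C_0<\infty$ and $\epsilon_0>0$ such that

$$e_N(\epsilon,u)\le C_0\exp\Big\{-\frac{N\epsilon^q}{K^{q-1}}\Big\}\qquad\text{for all }N\ge1\text{ and }0<\epsilon\le\epsilon_0.$$

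**Remarks.**

1) In the setting of [6], with $\delta<1$, the exponent is at least $(1-o(1))\epsilon^2/(2\sigma^2+u/(\delta\lambda))$. The constants $\xi$ and $b$ no longer appear in it.

2) Unlike the constants in Theorem 2.3, $C_0$ and $\epsilon_0$ are not explicit. They depend on the chain, $V$, $F$, $u$ and $K$.

PROOF OF THEOREM 3.2. Let $c:=(p-1)^{p-1}/p^p$. Elementary calculus gives

$$s\le l+c\,s^p/l^{p-1}\qquad(s\ge0,\ l>0),\tag{9}$$

$$\theta\epsilon-cK\theta^p=\epsilon^q/K^{q-1}\qquad\text{for }\theta=q(\epsilon/K)^{q-1}.\tag{10}$$

Put $Q:=\frac12(\hat F^2-(P\hat F)^2)$ if $q=2$, and $Q:=0$ if $q>2$. Since $c=1/4$ for $q=2$, in both cases $cK_*=c\kappa u+\pi(Q)$. Choose $\kappa'>\kappa$ and $\eta>0$ with

$$c\kappa'u+\pi(Q)+3\eta\le cK.\tag{11}$$

The argument has four steps.

*Step 1: A tail inequality.* Put $a:=2/\delta$. Where $V$ is large enough, $\mathcal D\ge V^\beta/a$, and so

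$$|\tilde F|/\mathcal D\le aV^{-1/q}.\tag{12}$$

There $s:=\mathcal D/V$ lies in $(0,1)$. For $\rho\in[0,1)$ let $\ell_\rho(s):=-\log(1-(1-\rho)s)$, so that $\ell=\ell_0(s)$. We have

$$\frac{(\tilde F_+)^p}{\mathcal D\,\ell_\rho(s)^{p-1}}=\Big[\Big(\frac{\tilde F_+}{\mathcal D}\Big)^pV^{p-1}\Big]\Big(\frac s{\ell_\rho(s)}\Big)^{p-1},$$

and the bracket is at most $a^p$ by (12). The functions $(s/\ell_\rho(s))^{p-1}$, including the one with $\rho=0$, extend continuously to $[0,1]$. They are monotone in $\rho$, so by Dini's theorem they converge uniformly as $\rho\downarrow0$.

Hence there are $\rho\in(0,1)$ and $r_1$ such that, on $\{V>r_1\}$, (12) holds and the left side above is at most $\kappa'$. By (9), for every $\theta>0$,

$$\theta\tilde F\le\ell_\rho(\mathcal D/V)+c\kappa'\theta^p\mathcal D\qquad\text{on }\{V>r_1\}.\tag{13}$$

*Step 2: The test function in the tail.* Let $z_0:=\min\{1,(2a)^{-p}\}$. Fix a constant $A\ge\max\{(2\xi)^p,2a\xi\}$ so large that

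$$\frac{A-az_0^{-1/q}}{A+z_0^{-1}+\xi z_0^{-1/q}}\ge1-\rho.\tag{14}$$

For $\theta>0$ define

$$z:=\theta^pV,\qquad h:=1+\theta\hat F+Az.$$

Since $|\theta\hat F|\le\xi z^{1/p}\le\frac12(1+Az)$, we have $\frac12\le h\le2(1+Az)$.

On $\{V>r_1\}$ put $y:=\theta^{1-p}\tilde F/\mathcal D$. Then $|y|\le az^{-1/q}$ by (12), and $h-Ph=\theta^p\mathcal D\,(y+A)$. We claim that

$$\log(h/Ph)\ge\theta\tilde F-c\kappa'\theta^p\mathcal D\qquad\text{on }\{V>r_1\}.\tag{15}$$

Suppose first that $z\le z_0$. Since $1/p\ge1/q$,

$$|y(h-1)|\le a\xi z^{1/p-1/q}+aAz^{1/p}\le a\xi+A/2\le A.$$

Thus $(y+A)/h\ge y$, and $\log(h/Ph)\ge(h-Ph)/h\ge\theta\tilde F$.

Suppose next that $z>z_0$. Then (14) gives

$$\frac{h-Ph}h=\frac{\mathcal D}V\cdot\frac{y+A}{h/z}\ge(1-\rho)\frac{\mathcal D}V.$$

Thus $\log(h/Ph)\ge\ell_\rho(\mathcal D/V)$, and (13) completes the proof of (15).

*Step 3: The test function in the center.* Define

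$$G_r:=\big(Q-(A+c\kappa')\mathcal D\big)\mathbb I_{\{V\le r\}}.$$

Both $Q$ and $\mathcal D$ are integrable and $\pi(\mathcal D)=0$. So we can fix $r\ge r_1$ with $\pi(G_r)\le\pi(Q)+\eta$.

On $\{V\le r\}$ the functions $V$, $PV$, $\hat F$ and $P\hat F=\hat F-\tilde F$ are bounded. Hence $G_r$ is bounded and, uniformly on that set as $\theta\to0$,

$$\log h-\log Ph=\theta\tilde F+A\theta^p\mathcal D-\tfrac12\theta^2\big(\hat F^2-(P\hat F)^2\big)+O(\theta^{1+p}).$$

The right side equals $\theta\tilde F+\theta^p(A\mathcal D-Q)+o(\theta^p)$, whether $p=2$ or $p<2$. Together with (15), this shows that for all small $\theta$,

$$\log(h/Ph)\ge w:=\theta\tilde F-\theta^p\big(c\kappa'\mathcal D+G_r+\eta\big)\qquad\text{on }\mathsf X.$$

*Step 4: Truncation and conclusion.* Put $z_1:=(a/(c\kappa'))^q$ and $h_+:=2(1+Az_1)$. Take $\theta$ small enough that also $\theta^pr\le z_1$, and let $\bar h:=\min\{h,h_+\}$.

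Where $h\le h_+$, we have $\bar h/P\bar h\ge h/Ph$. Where $h>h_+$, we have $z>z_1$, hence $V>r$ and $y\le c\kappa'$. There $w\le0\le\log(\bar h/P\bar h)$. So Lemma 2.2 applies to $\bar h$ and $w$, with prefactor $2h_+$, which does not depend on $\theta$.

Now let $\epsilon$ be small and take $\theta$ as in (10). Suppose that

$$\Gamma_n(\tilde F)\ge\epsilon,\qquad\Gamma_n(\mathcal D)\le u,\qquad\Gamma_n(G_r)<\pi(G_r)+\eta.$$

Then (10) and (11) give $\Gamma_n(w)\ge\epsilon^q/K^{q-1}$. By Lemma 2.2, this happens for some $n\ge N$ with probability at most $2h_+\exp\{-N\epsilon^q/K^{q-1}\}$.

It remains to consider the event that $\Gamma_n(\mathcal D)\le u$ and $\Gamma_n(G_r)\ge\pi(G_r)+\eta$ for some $n\ge N$. Apply Theorem 2.3 to a multiple of the bounded function $G_r$. This bounds the probability by $3e^{-NJ'}$, with $J'>0$ independent of $\epsilon$. For small $\epsilon$ we have $J'\ge\epsilon^q/K^{q-1}$, and the theorem follows with $C_0=2h_++3$. $\square$

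### C. Converse Results

We prove the converses for the smaller event (1), so they apply to the original criterion as well. Fix $B$ with $\pi(B)>0$ and define

$$I(\epsilon,u):=-\limsup_{n\to\infty}\frac1n\log\mathsf P_\pi(\mathcal E_n).$$

Theorem 3.2 gives

$$\liminf_{\epsilon\to0}I(\epsilon,u)/\epsilon^q\ge K_*^{1-q}.\tag{16}$$

**Theorem 3.3:**

(i) Assume (A), $\pi(V)<\infty$, $q=2$ and $\sigma^2>0$. Then for every $u>0$,

$$\limsup_{\epsilon\to0}I(\epsilon,u)/\epsilon^2\le1/(2\sigma^2).$$

If also $\kappa=0$, then $I(\epsilon,u)\sim\epsilon^2/(2\sigma^2)$.

(ii) For every $\beta$ and $q$ allowed by (A), there are a chain and functions $V,F$ satisfying (A), with $\pi(V)<\infty$ and $\kappa>0$, such that for every $u>0$,

$$I(\epsilon,u)\sim\epsilon^q/K_*^{q-1}\qquad(\epsilon\to0).$$

For $\beta=1$ and any given $\delta\in(0,1)$, the example has equality in (8).

**Remarks.**

1) Take $\beta=1$, $q=2$ and any $b\ge\delta$, $\xi\ge1$. Consider the chain on $\{-1,1\}$ that changes state with probability $1/(2\xi)$, with $V\equiv b/\delta$ and $F(x)=x\sqrt{b/\delta}$. Its centered fundamental kernel has norm $\xi$, and $\kappa=0$, $\sigma^2=(2\xi-1)b/\delta$. By (i),

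$$I(\epsilon,u)\sim\frac{\delta\epsilon^2}{(4\xi-2)b},$$

and the right side is at most $L$ when $u\le b$. In this range the exponent in (3) is therefore optimal within a factor of 40 as $\epsilon\to0$. We do not claim that 40 is the best constant.

2) When $\kappa>0$ or $q>2$, Theorem 3.2 is sharp over the class. An individual chain may have a larger exponent.

PROOF OF THEOREM 3.3. (i) Fix $t>0$ and let $\varpi:=\Pr\{N(0,\sigma^2)\ge t\}$. Consider the events

$$E_m:=\{\Gamma_m(\tilde F)\ge t/\sqrt m,\ |\Gamma_m(\mathcal D)|\le u\},$$

$$E_m':=\{|\Gamma_m(\tilde F)|\le1,\ |\Gamma_m(\mathcal D)|\le u,\ \Phi_{m-1}\in B\}.$$

For every $x$ we have $\mathsf P_x(E_m)\to\varpi$ and $\mathsf P_x(E_m')\to\pi(B)$. Let $X_m$ be the set of $x$ for which

$$\mathsf P_x(E_m)\ge\tfrac34\varpi,\qquad\mathsf P_x(E_m')\ge\tfrac12\pi(B),\qquad\sup_Y|P^m(x,Y)-\pi(Y)|\le\tfrac18\varpi.$$

Then $\pi(X_m)\to1$. For large $m$ we have $\pi(X_m)\ge1-\varpi/8$, and hence $\mathsf P_x(E_m,\Phi_m\in X_m)\ge\varpi/2$ for $x\in X_m$.

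By the Markov property, $k$ consecutive blocks of type $E_m$ followed by one of type $E_m'$ have $\mathsf P_\pi$-probability at least $\pi(X_m)(\varpi/2)^k\pi(B)/2$. Let $m$ be the largest integer strictly below $t^2/\epsilon^2$. For large $k$, these blocks imply $\mathcal E_{(k+1)m}$. Thus $I(\epsilon,u)\le m^{-1}\log(2/\varpi)$ for small $\epsilon$, and

$$\limsup_{\epsilon\to0}I(\epsilon,u)/\epsilon^2\le t^{-2}\log(2/\varpi).$$

The right side tends to $1/(2\sigma^2)$ as $t\to\infty$. The last assertion of (i) follows from (16).

(ii) Let $\mathsf X=\mathbb Z\setminus\{0\}$ and fix $d\in(0,1)$. Set

$$V(x)=|x|,\qquad F(x)=\operatorname{sign}(x)|x|^\alpha,\qquad\nu(x)=2^{-|x|-1},\qquad\omega(x)=d|x|^{\beta-1}.$$

From $x$, the chain draws a new state from $\nu$ with probability $\omega(x)$, and otherwise stays at $x$. Then $\pi\propto\nu/\omega$, so $\pi(V)<\infty$ and $\pi(F)=0$. Also $\mathcal D=\omega\cdot(V-2)$.

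Condition (5) holds with $b=2d$. For $\beta=1$ take $\delta=d$ and $S=\mathsf X$. For $\beta<1$ take $\delta=d/2$ and $S=\{V\le4\}$. A Poisson solution is $F/\omega$, with $P(F/\omega)=(1-\omega)F/\omega$, so $\sigma^2>0$ when $q=2$.

As $y\to+\infty$, we have $\lambda_y:=-\log(1-\omega(y))\sim\ell(y)$ and

$$\frac{F(y)^p}{\mathcal D(y)\lambda_y^{p-1}}\to\kappa=\begin{cases}d^{-1}(-\log(1-d))^{1-p},&\beta=1,\\ d^{-p},&\beta<1.\end{cases}\tag{17}$$

Fix $\eta\in(0,1/2)$ and put

$$u_1:=(1-2\eta)u,\qquad\epsilon_2:=\epsilon\kappa u/K_*,\qquad\epsilon_1:=\epsilon-\epsilon_2.$$

Since $F(y)/\mathcal D(y)\sim y^{-1/q}/d$, we can choose integers $y=y(\epsilon)\to\infty$ such that $\zeta:=u_1/\mathcal D(y)$ satisfies $\zeta F(y)\sim(1+2\eta)\epsilon_2$ as $\epsilon\to0$. Note that $\zeta\to0$.

Consider paths made of two phases. In the first $n$ steps we require

$$\Gamma_n(F)\ge\epsilon_1-\eta\epsilon_2,\qquad|\Gamma_n(\mathcal D)|\le\eta u,\qquad\Phi_{n-1}=1.$$

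Let $I_1$ be the exponent of this event, defined as for $I$. If $q=2$, part (i) with $B=\{1\}$ gives $I_1\le(1+o(1))\epsilon_1^2/(2\sigma^2)$. If $q>2$, then $\epsilon_1=0$ and the event has limiting probability $\pi(1)$, so $I_1=0$.

In the second phase the chain jumps to $y$, spends $j:=\lceil\zeta n\rceil$ steps there, and then jumps to a fixed point of $B$. This has conditional probability at least $e^{-j\lambda_y}$ times a positive constant independent of $n$.

As $n\to\infty$, the average of $F$ over the whole path is asymptotically at least

$$\frac{\epsilon_1-\eta\epsilon_2+\zeta F(y)}{1+\zeta},$$

which exceeds $\epsilon$ when $\epsilon$ is small. The average of $\mathcal D$ is asymptotically at most $\eta u+u_1<u$ in absolute value. So these paths lie in $\mathcal E_{n+j+1}$ for large $n$, and $I(\epsilon,u)\le I_1+\zeta\lambda_y$. By (17),

$$\zeta\lambda_y=(\zeta F(y))^q\Big(\frac{u_1F(y)^p}{\mathcal D(y)\lambda_y^{p-1}}\Big)^{1-q}\sim\frac{((1+2\eta)\epsilon_2)^q}{(\kappa u_1)^{q-1}}.$$

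For $q=2$ we have $\epsilon_1^2/(2\sigma^2)+\epsilon_2^2/(\kappa u)=\epsilon^2/K_*$. For $q>2$ we have $\epsilon_2=\epsilon$ and $\kappa u=K_*$. Letting $\epsilon\to0$ and then $\eta\to0$ gives $\limsup I(\epsilon,u)/\epsilon^q\le K_*^{1-q}$, which matches (16). $\square$

The same chain shows that the restriction $\alpha<\beta$ in (A) is needed. Take $F(x)=\operatorname{sign}(x)|x|^\beta$, and in the first phase require only $\Gamma_n(F)\ge-\eta$ in place of the earlier condition on $F$. As $y\to\infty$ we have $\zeta F(y)\to u_1/d$ and $\zeta\lambda_y\to0$. Letting $\eta\to0$ gives $I(\epsilon,u)=0$ for every $\epsilon<u/d$.
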